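# How well can OT be reduced to HG? Optimal margins and their consequences for OT online algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri (2010) reduces the Ranking problem of Optimality Theory (OT) to the Weighting problem of Harmonic Grammar (HG), and deduces that convergent online algorithms for HG yield convergent ones for OT. His reduction does not preserve efficiency guarantees: with $n$ constraints, the margin of the HG data it produces is at most $1/(n-2)!$ in the worst case. This paper determines the best margin that a row-by-row reduction can achieve on consistent data. Using more weights, I construct a deterministic reduction with margin $\exp(-O(n^{1/3}\log^{2/3}n))$. I prove that no deterministic reduction does better, up to the constant in the exponent, however many weights it uses. If rows have boundedly many winner-preferrers, an inverse polynomial margin is possible. Finally, I give a randomized reduction whose coins are hidden from the HG algorithm and from the source of the data. With high probability, it turns any given HG algorithm with a Perceptron-type error bound into an OT algorithm with $O(n^2)$ errors. This is optimal when the data may depend on the learner's current ranking.

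## 1 Introduction

*Optimality Theory* (henceforth: OT) ranks its constraints; see Prince and Smolensky (2004). *Harmonic Grammar* (henceforth: HG) weights them, and can therefore draw on the theory of linear classification; see Legendre et al. (1990). Magri (2010, 2013) argues that OT can draw on that theory too. His main result is (1).

(1) OT data can be translated row by row into HG data, in such a way that weights consistent with the translation encode a ranking consistent with the original. Hence convergent HG online algorithms yield convergent OT online algorithms.

Result (1) is qualitative. Yet the standard guarantees for HG algorithms depend on the *margin* $\mu$ of the data. The Perceptron, for instance, makes at most $1/\mu^2$ errors. The value of (1) therefore depends on the answer to question (2).

(2) How large a margin can a translation from OT into HG guarantee?

As far as I know, this question has been left open. Polynomial error bounds for OT come from direct arguments that bypass HG, such as those of Tesar and Smolensky (1998) and Magri (2012). Work on *decision lists* studies the margin needed to predict the outcome of a single comparison. It does not require the weights to encode a ranking.

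Section 2 makes (2) precise and shows that Magri's translation has margin at most $1/(n-2)!$ for $n$ constraints. Section 3 answers (2) for deterministic translations, as in (3a) and (3b). Section 4 turns to online algorithms and proves (3c). Throughout, the data are assumed to be consistent with some ranking.

(3) a. The best margin of a deterministic translation is $\exp(-\Theta(n^{1/3}\log^{2/3}n))$, and an explicit translation attains it.

b. If every row has at most $w$ winner-preferrers, a deterministic translation attains margin $n^{-(w+3)/2}$.

c. A translation with hidden random coins turns any given HG algorithm with error bound $O(1/\mu^2)$ into an OT algorithm that makes $O(n^2)$ errors with high probability.

The error bound that such an HG algorithm inherits through (1) thus drops from $\exp(\Theta(n\log n))$ to $\exp(\Theta(n^{1/3}\log^{2/3}n))$ without randomization, and to $\Theta(n^2)$ with it. Both new bounds are optimal, in the senses made precise in section 4. The proof of (3a) also sharpens the lower bound of Buhrman et al. (2007) on the margin complexity of decision lists to the correct order.

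What is improved here is the reduction. I do not improve on the $n(n-1)/2$ errors of Tesar and Smolensky's dedicated algorithm, which are already optimal in the setting of section 4. The new translations use more than $n$ weights, and the constants are not optimized. The longer proofs are given in the Appendix.

## 2 Description of the framework

Subsection 2.1 fixes the notation, subsection 2.2 defines translations, and subsection 2.3 reviews earlier results.

### 2.1 Data in OT and HG

There are $n\ge3$ constraints, identified with the elements of $[n]=\{1,\dots,n\}$. An *OT row* is a pair $\mathbf a=(W,L)$ of disjoint nonempty sets of constraints, its *winner-preferrers* and *loser-preferrers*. A ranking $\gg$ is *OT-compatible* with $\mathbf a$ if the top-ranked member of $W\cup L$ lies in $W$. Otherwise it *fails* $\mathbf a$.

A *tableau* $\mathbf A$ is a set of OT rows. It is OT-compatible if some ranking is OT-compatible with all its rows. It has *length at most $k$* if that ranking can be chosen so that every row has a winner-preferrer among its top $k$ constraints. Every OT-compatible tableau has length at most $n$.

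An *HG row* is a vector $\mathbf v\in\mathbb R^N$, scaled so that its Euclidean norm $\|\mathbf v\|$ is at most 1. A weight vector $\boldsymbol\theta\in\mathbb R^N$ is *HG-compatible* with $\mathbf v$ if $\langle\boldsymbol\theta,\mathbf v\rangle>0$. The *margin* of a set $V$ of HG rows is defined in (4), with $\mu(\emptyset)=1$.

$$\mu(V)=\max_{\|\boldsymbol\theta\|\le1}\ \inf_{\mathbf v\in V}\ \langle\boldsymbol\theta,\mathbf v\rangle\tag{4}$$

### 2.2 Translations from OT into HG

The following definition is Magri's (2010) scheme (84) with his condition (90). The difference is that the number of weights, and the way they encode a ranking, are now left free.

(5) A *translation* of dimension $N$ assigns:

a. a ranking $\gg_{\boldsymbol\theta}$ to every $\boldsymbol\theta\in\mathbb R^N$;

b. an HG row $\mathbf v(\mathbf a,\boldsymbol\theta)$ with $\langle\boldsymbol\theta,\mathbf v(\mathbf a,\boldsymbol\theta)\rangle\le0$ to every pair $(\mathbf a,\boldsymbol\theta)$ such that $\gg_{\boldsymbol\theta}$ fails $\mathbf a$.

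Let $V(\mathbf A)$ be the set of all rows $\mathbf v(\mathbf a,\boldsymbol\theta)$ with $\mathbf a\in\mathbf A$. Property (6) is immediate from (5b).

(6) If $\boldsymbol\theta$ is HG-compatible with $V(\mathbf A)$, then $\gg_{\boldsymbol\theta}$ is OT-compatible with $\mathbf A$.

Definition (5) also covers batch reductions that replace each OT row with a fixed set of HG rows and satisfy (6) row by row. For these, let $\mathbf v(\mathbf a,\boldsymbol\theta)$ be any member of that set with which $\boldsymbol\theta$ is not HG-compatible.¹

The quality of a translation is measured by (7). I call $\mu_n$ the *margin of the translation*.

$$\mu_k=\min\{\mu(V(\mathbf A)) : \mathbf A\text{ has length at most }k\}\tag{7}$$

¹ A translation might be defined only for nonnegative weights, with its margin measured over those weights. It then extends to all weights with at least half the margin. Write $\boldsymbol\theta=\boldsymbol\theta^+-\boldsymbol\theta^-$ for the positive and negative parts. Use the ranking assigned to $\boldsymbol\theta^+$ and the row $\frac12(\mathbf v(\mathbf a,\boldsymbol\theta^+)+\boldsymbol\theta^-/\|\boldsymbol\theta^-\|)$. Here and below, $\mathbf 0/0=\mathbf 0$.

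### 2.3 What is currently known about translations

Magri's translation has $N=n$ and ranks the constraints by decreasing weight. Up to scaling, it maps a row $(W,\{l\})$ with a single loser-preferrer to the HG row defined by (8).

$$\langle\boldsymbol\theta,\mathbf v\rangle=\sum_{j\in W}(\theta_j-\theta_l)\tag{8}$$

When there are several loser-preferrers, his online version adds up the rows (8) of those that no winner-preferrer currently outweighs. In the present terms, his claims 2, 3, 5 and 13 give the following.

**Claim 1** (Magri 2010) *This translation has positive margin. Every ranking OT-compatible with $\mathbf A$ is encoded by some weight vector HG-compatible with $V(\mathbf A)$. The translation turns convergent HG update rules into convergent OT update rules.* ■

The exponential weights used in his proof give a margin of $n^{-O(n)}$. This estimate is of the right order. Call a translation *rigid* if $\mathbf v(\mathbf a,\boldsymbol\theta)$ does not depend on $\boldsymbol\theta$ when $\mathbf a$ has a single loser-preferrer. Magri's translation is rigid. Appendix A.1 proves the following.

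**Claim 2** *Every rigid translation, of any dimension, has $\mu(V(\mathbf A))\le1/(n-2)!$ for some OT-compatible tableau $\mathbf A$ with one loser-preferrer per row.* ■

The closest work outside phonology concerns decision lists. Klivans and Servedio (2006) represent them as signs of low-degree polynomials with small coefficients, by cutting the list into blocks and applying Chebyshev polynomials to each block. Podolskii and Proskurin (2022) remove logarithmic factors from that construction. Beigel (1994) proves a lower bound for such polynomials. Buhrman et al. (2007) show that every linear embedding of the decision lists on $m$ variables has margin $\exp(-\Omega(m^{1/3}))$; see Daniely and Feldman (2019) for this formulation.

I use ideas from all of these constructions and bounds. An embedding of decision lists is not yet a translation, however, because an arbitrary weight vector may classify the rows in a way that no ranking does.

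## 3 An optimal deterministic translation

### 3.1 Main claim

An example shows where (8) loses its margin. Take the ranking $1\gg2\gg3\gg4$, with $\theta_4=0$ and $\theta_3=1$. The row $(\{2,4\},\{3\})$ forces $\theta_2>2$. The row $(\{1,3,4\},\{2\})$ then forces $\theta_1>5$. In general, every member of a set $S$ other than the top one must weigh less than the average over $S$. With one weight per constraint, this forces factorial growth.

Suppose instead that the weight of a constraint could depend on the set $S$ in which it competes. Then the values 1 for the top member and 0 for the others would do. But a table of these values for all $S$ has exponentially large norm. The solution lies in between: the dependence on $S$ should be a polynomial of low degree.

The *contextual translation of order $D$* has one weight $\theta_{j,X}$ for every constraint $j$ and every set $X\subseteq[n]$ with $|X|\le D$. The *score* of $j$ in the context $S\subseteq[n]$ is (9).

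$$\sigma_{\boldsymbol\theta}(j,S)=\sum_{X\subseteq S,\ |X|\le D}n^{-|X|}\,\theta_{j,X}\tag{9}$$

The ranking $\gg_{\boldsymbol\theta}$ is built from the top down, as in (10).

(10) Let $S$ be the set of constraints not yet ranked. Rank next the member $j$ of $S$ with the largest score $\sigma_{\boldsymbol\theta}(j,S)$, breaking ties by any fixed rule. Repeat.

For $l\in S$, let $\mathbf v_{S,l}$ be the vector defined by (11). This is (8) with scores in place of weights.

$$\langle\boldsymbol\theta,\mathbf v_{S,l}\rangle=\frac1n\sum_{j\in S}\big(\sigma_{\boldsymbol\theta}(j,S)-\sigma_{\boldsymbol\theta}(l,S)\big)\tag{11}$$

It is an HG row, because

$$\|\mathbf v_{S,l}\|^2\le\frac{|S|(|S|-1)}{n^2}\,(1+n^{-2})^{|S|}\le\Big(1-\frac1n\Big)e^{1/n}\le1.$$

Suppose that $\gg_{\boldsymbol\theta}$ fails $\mathbf a=(W,L)$. Let $l\in L$ be the top-ranked member of $W\cup L$. Let $S$ consist of $l$ and all constraints ranked below it, so that $S\supseteq W\cup\{l\}$. Set $\mathbf v(\mathbf a,\boldsymbol\theta)=\mathbf v_{S,l}$. By (10), the constraint $l$ has the largest score in $S$, so (11) is nonpositive and (5b) holds.

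The set $V(\mathbf A)$ is therefore contained in the *derived tableau* (12).

$$\overline{\mathbf A}=\{\mathbf v_{S,l} : (W,L)\in\mathbf A,\ l\in L,\ S\supseteq W\cup\{l\}\}\tag{12}$$

The derived tableau may have exponentially many rows, but they need not be listed. Given $\boldsymbol\theta$, procedure (10) either solves the Ranking problem or exhibits a row of $\overline{\mathbf A}$ with which $\boldsymbol\theta$ is not HG-compatible.

**Claim 3** *Let $d\ge1$ be an integer, and consider the contextual translation of any order $D\ge\min(n,8d)$.*

*(a) If $\boldsymbol\theta$ is HG-compatible with $\overline{\mathbf A}$, then $\gg_{\boldsymbol\theta}$ is OT-compatible with $\mathbf A$. Every ranking OT-compatible with $\mathbf A$ arises in this way from nonnegative weights.*

*(b) If $\mathbf A$ has length at most $k$, then (13) holds, even when the weights are required to be nonnegative.*

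$$\mu(\overline{\mathbf A})\ \ge\ 8^{-k/d^2}\,(7n)^{-8d}\tag{13}$$

*(c) In particular, the translation of order $n$ has $\mu_k\ge\exp(-O(k^{1/3}\log^{2/3}n))$ simultaneously for all $k$ with $\ln n\le k\le n$.* ■

The proof is in Appendix A.2. Part (c) follows from (13) with $d=\lceil(k/\ln n)^{1/3}\rceil$. If $k$ is known, order $8d$ suffices, and the dimension is then $\exp(O(k^{1/3}\log^{2/3}n))$ as well. If $d$ is held constant instead, the dimension is polynomial, and the margin exceeds $2^{-\varepsilon n}$ for large $n$ as soon as $d^2>3/\varepsilon$.

### 3.2 Optimality

No other choice of dimension, of HG rows, or of encoding of rankings improves on claim 3(c).

**Claim 4** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all $k$ with $\ln n\le k\le n$. Every translation, of any dimension, has $\mu_k\le\exp(-c_0\,k^{1/3}\log^{2/3}n)$.* ■

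Claims 3 and 4 together give (3a). The proof of claim 4, in Appendix A.3, extracts an embedding of decision lists from any translation. At that point, the theorem of Buhrman et al. would give the exponent $n^{1/3}$ for $k=n$. The additional factor $\log^{2/3}n$ comes from hiding the position of each block of the list among all the variables.

The same proof settles the corresponding question for decision lists. The *margin complexity* of a class of functions $g:\{0,1\}^m\to\{\pm1\}$ is the least $1/\gamma$ for which there are vectors $\boldsymbol\varphi(x)$ and $\boldsymbol\theta_g$ in a Euclidean unit ball satisfying (14).

$$g(x)\,\langle\boldsymbol\theta_g,\boldsymbol\varphi(x)\rangle\ge\gamma\qquad\text{for all }g\text{ and }x\tag{14}$$

**Claim 5** *The margin complexity of the decision lists on $m$ variables is $\exp(\Theta(m^{1/3}\log^{2/3}m))$.* ■

The upper bound in claim 5 also follows from the polynomials of Podolskii and Proskurin (2022). The new part is the lower bound.

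### 3.3 A digression on rows with few winner-preferrers

Claim 4 uses rows with many winner-preferrers. Magri's translation has exponentially small margin already with two. Consider the rows $(\{q-1,n\},\{q\})$ for $2\le q\le n-1$, together with $(\{n-1\},\{n\})$. By (8), they force $\theta_{q-1}-\theta_n>2(\theta_q-\theta_n)$, and hence a margin of at most $2^{2-n}$. A different score avoids this loss.

**Claim 6** *For rows with at most $w$ winner-preferrers, there is a translation of dimension at most $n^{w+1}$ such that $\mu(V(\mathbf A))\ge n^{-(w+3)/2}$ for every OT-compatible tableau $\mathbf A$ of such rows.* ■

*Proof.* Use one weight $\theta_{j,X}$ for every $j$ and every $X\subseteq[n]\setminus\{j\}$ with $1\le|X|\le w$. For $|S|\ge2$, let the score of $j$ in $S$ be the minimum of $\theta_{j,X}$ over $X\subseteq S\setminus\{j\}$. Define $\gg_{\boldsymbol\theta}$ by (10).

Suppose that $\gg_{\boldsymbol\theta}$ fails $(W,L)$. Take $l$ and $S$ as in subsection 3.1, and let $X_j$ attain the minimum for $j$ in $S$. Let $\mathbf v$ have entry $1/n$ at $(j,X_j)$ for each $j\in S\setminus\{l\}$, entry $-(|S|-1)/n$ at $(l,W)$, and zeros elsewhere. Then $\|\mathbf v\|\le1$. The score of $l$ is at least $\theta_{j,X_j}$ and at most $\theta_{l,W}$, so $\langle\boldsymbol\theta,\mathbf v\rangle\le0$.

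Now fix a ranking OT-compatible with $\mathbf A$. Put $\theta^*_{j,X}=1$ if it ranks $j$ above all of $X$, and $\theta^*_{j,X}=0$ otherwise. Consider any $\mathbf v\in V(\mathbf A)$ as above. Some member of $W$ outranks $l$, so $\theta^*_{l,W}=0$ and the top member $j$ of $S$ differs from $l$. Since $\theta^*_{j,X_j}=1$, we get $\langle\boldsymbol\theta^*,\mathbf v\rangle\ge1/n$. Finally, $\|\boldsymbol\theta^*\|^2=\sum_{i=2}^{w+1}\binom ni\le n^{w+1}$. □

## 4 Algorithmic consequences

### 4.1 HG online algorithms and their translations

An *HG online algorithm* holds a weight vector $\boldsymbol\theta$, with no restriction on signs. It makes an *error* when it receives a row $\mathbf v$ with $\langle\boldsymbol\theta,\mathbf v\rangle\le0$. Only then does it choose a new vector, which may depend on all its earlier errors.

Call the algorithm *$c$-efficient* if it makes at most $c/\mu^2$ errors on every sequence of rows with margin $\mu>0$. The Perceptron starts from $\mathbf 0$ and adds $\mathbf v$ after each error. It is 1-efficient; see Novikoff (1962), or Appendix A.3 of Magri (2010).

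A translation turns an HG algorithm into the *derived OT algorithm* (15).

(15) Hold the ranking $\gg_{\boldsymbol\theta}$. If it fails the incoming row $\mathbf a$, count an error and pass $\mathbf v(\mathbf a,\boldsymbol\theta)$ to the HG algorithm.

By (5b), each error of (15) is an error of the HG algorithm. A $c$-efficient algorithm thus yields at most $c/\mu_k^2$ errors on tableaux of length at most $k$.

As an example, combine the Perceptron with the contextual translation of order $n$. Suppose the rows passed so far are $\mathbf v_{S_t,l_t}$ for $t=1,2,\dots$. Substituting their sum into (9) gives (16).

$$\sigma_{\boldsymbol\theta}(j,S)=\frac1n\sum_t(1+n^{-2})^{|S\cap S_t|}\,\kappa_t(j),\qquad\kappa_t(j)=\begin{cases}1&j\in S_t\setminus\{l_t\}\\-(|S_t|-1)&j=l_t\\0&\text{otherwise}\end{cases}\tag{16}$$

Here $\kappa_t$ is Magri's promotion/demotion update for the row $(S_t\setminus\{l_t\},\{l_t\})$. Each update counts for slightly more in contexts that resemble the one that triggered it. By (16), the weights need not be stored, and each step takes time polynomial in $n$ and the number of earlier errors.

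### 4.2 Worst-case number of errors

**Claim 7** *Let $n$ be sufficiently large, let $\ln n\le k\le n$, and write $\Lambda=k^{1/3}\ln^{2/3}n$.*

*(a) The contextual translation of order $n$ turns every $c$-efficient HG algorithm into an OT algorithm with at most $c\exp(O(\Lambda))$ errors on tableaux of length at most $k$.*

*(b) For every translation, there is a 4-efficient HG algorithm whose derived OT algorithm makes $\exp(\Omega(\Lambda))$ errors on some sequence of rows from a tableau of length at most $k$.* ■

Part (a) follows from claim 3. In the same way, claim 6 gives at most $c\,n^{w+3}$ errors when rows have at most $w$ winner-preferrers.

Part (b) is proved in Appendix A.4. The algorithm constructed there depends on the translation. So (b) limits guarantees that hold for all efficient HG algorithms. It does not limit each particular pairing of an algorithm with a translation.

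### 4.3 A randomized translation that preserves efficiency

The argument for claim 7(b) breaks down if the HG algorithm does not know the translation. This can be exploited by drawing the translation at random. Oracle lower bounds in convex optimization use random directions to keep an algorithm away from what it has not been shown; see Woodworth and Srebro (2016). I use that device to make an arbitrary HG algorithm store the deductions of Tesar and Smolensky's (1998) constraint demotion.

A *statement* is a pair $f=(j,t)$ with $j\in[n]$ and $1\le t\le n-1$, read as "at least $t$ constraints outrank $j$". Give each statement an independent uniformly random *tag* $\boldsymbol\tau_f\in\{\pm N^{-1/2}\}^N$.

A weight vector $\boldsymbol\theta=(\theta_0,\boldsymbol\theta')\in\mathbb R\times\mathbb R^N$ is *regular* if $\theta_0>\|\boldsymbol\theta'\|$. It *records* $f$ if it is regular and $\langle\boldsymbol\theta',\boldsymbol\tau_f\rangle>\theta_0/(8n)$. The *level* $\mathrm{lev}(j)$ is the largest $t$ such that $(j,t)$ is recorded, or 0 if there is none. The ranking $\gg_{\boldsymbol\theta}$ lists the constraints from the top by increasing level, with ties broken by index.

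If this ranking fails $\mathbf a=(W,L)$, let $l$ be the top-ranked member of $W\cup L$, and define the HG row by (17).

$$\mathbf v(\mathbf a,\boldsymbol\theta)=\begin{cases}\frac12\big(1,\ -\boldsymbol\theta'/\|\boldsymbol\theta'\|\big)&\text{if }\boldsymbol\theta\text{ is not regular}\\[2pt]\frac12\big(-\frac1{8n},\ \boldsymbol\tau_{(l,\,\mathrm{lev}(l)+1)}\big)&\text{if }\boldsymbol\theta\text{ is regular and }\mathrm{lev}(l)<n-1\\[2pt]\mathbf 0&\text{otherwise}\end{cases}\tag{17}$$

Condition (5b) holds in the first case because $\theta_0\le\|\boldsymbol\theta'\|$. It holds in the second because the statement used is not recorded. The translation takes time polynomial in $n$ and $N$.

A *consistent source* chooses each row in view of the run so far, including the current ranking, subject to its rows being jointly OT-compatible. I assume that the source and the HG algorithm have no access to the tags except through the run itself.

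**Claim 8** *Let $M\ge1$ be an integer, let $0<\delta<1$, and let $N\ge128\,n^2\ln((M+3)n^2/\delta)$. Fix a consistent source. Fix an HG algorithm in dimension $N+1$ that makes at most $M$ errors on every sequence of rows with margin at least $1/(20n)$. Then, with probability at least $1-\delta$ over the tags, the rows passed during the run have margin at least $1/(20n)$, and the derived OT algorithm makes at most $M$ errors. For a $c$-efficient algorithm one can take $M=\lceil400\,c\,n^2\rceil$.* ■

The proof is in Appendix A.5. There is no conflict with claim 4, because claim 8 concerns the rows passed during a run and not the whole of $V(\mathbf A)$.

Both orders of magnitude in claim 8 are optimal, by a standard adversary argument. The source fixes the target ranking from the top down. Let $S$ be the set of constraints it has not yet placed. It presents $|S|-1$ rows $(S\setminus\{l\},\{l\})$, where each time $l$ is the learner's current top member of $S$. Some member of $S$ has not served as $l$ in these rows, and the source places it next.

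All the rows presented are OT-compatible with the resulting ranking, and each causes an error. Any learner that holds a ranking can thus be forced to make $n(n-1)/2$ errors. Applying this to the translated Perceptron shows that no translation, random or not, can guarantee a margin above $\sqrt{2/(n(n-1))}$ along every run.

## A Appendices

### A.1 Proof of claim 2

Let $\gamma$ be the minimum of $\mu(V(\mathbf A))$ over OT-compatible tableaux with one loser-preferrer per row. Assume $\gamma>0$, since otherwise there is nothing to prove.

Every row $(W,\{l\})$ is failed by some $\gg_{\boldsymbol\theta}$: apply (6) to the OT-compatible tableau $\{(\{l\},\{j\}):j\in W\}$. By rigidity, the row thus has exactly one translation, which I denote by $\mathbf u_{W,l}$.

I use Gordan's theorem: if no vector has positive scalar product with all of finitely many given vectors, then some convex combination of them vanishes. Suppose a tableau of such rows is not OT-compatible, while all its proper subsets are. By (6), a convex combination of its translations vanishes. Since $\gamma>0$, all the coefficients are positive. I apply this to three kinds of tableaux.

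*First*, take a cycle of two constraints. It shows that the unit vectors $\mathbf e_{ij}=\mathbf u_{\{i\},j}/\|\mathbf u_{\{i\},j}\|$ satisfy $\mathbf e_{ji}=-\mathbf e_{ij}$.

*Second*, take a cycle through a set $Z$ of three constraints. It gives positive numbers $\lambda^Z_{ij}=\lambda^Z_{ji}$ such that (18) holds for every ordering $(i,j,h)$ of $Z$.

$$\lambda^Z_{ih}\mathbf e_{ih}=\lambda^Z_{ij}\mathbf e_{ij}+\lambda^Z_{jh}\mathbf e_{jh}\tag{18}$$

*Third*, take $(W,\{l\})$ together with the rows $(\{l\},\{j\})$ for $j\in W$. This gives (19).

$$\mathbf u_{W,l}=\sum_{j\in W}\beta^{W,l}_j\,\mathbf e_{jl},\qquad\beta^{W,l}_j>0\tag{19}$$

Fix all these coefficients. Now draw a ranking $c_1\gg\dots\gg c_n$ uniformly at random. Choose $\boldsymbol\theta$ in the unit ball with scalar product at least $\gamma$ with every $\mathbf u_{W,l}$ whose row is OT-compatible with that ranking. For $p<q$, put $g_{pq}=\langle\boldsymbol\theta,\mathbf e_{c_pc_q}\rangle\in[\gamma,1]$ and $\alpha_{pq}=\mathbb E\ln g_{pq}$.

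For $s>q+1$ and $Z=\{c_q,c_{q+1},c_s\}$, identity (18) gives $\lambda^Z_{c_qc_s}\,g_{qs}\ge\lambda^Z_{c_qc_{q+1}}\,g_{q,q+1}$. Given $Z$, each of the two pairs is uniformly distributed among the pairs in $Z$. So the two coefficients have the same expected logarithm, and (20) follows.

$$\alpha_{qs}\ge\alpha_{q,q+1}\qquad\text{for all }s>q\tag{20}$$

For $2\le q\le n-1$, apply (19) to $l=c_q$ and $W=\{c_{q-1},c_{q+1},\dots,c_n\}$. This row is OT-compatible with the ranking. Together with the inequality of arithmetic and geometric means, this gives

$$\beta_{c_{q-1}}\,g_{q-1,q}\ >\ \sum_{s>q}\beta_{c_s}g_{qs}\ \ge\ (n-q)\prod_{s>q}\big(\beta_{c_s}g_{qs}\big)^{1/(n-q)}.$$

Given $(W,l)$, each of $c_{q-1},c_{q+1},\dots,c_n$ is uniform on $W$. So the coefficients $\beta$ cancel when we take expected logarithms. By (20), we obtain $\alpha_{q-1,q}\ge\ln(n-q)+\alpha_{q,q+1}$. Summing over $q$ gives

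$$0\ \ge\ \alpha_{12}\ \ge\ \ln\big((n-2)!\big)+\alpha_{n-1,n}\ \ge\ \ln\big((n-2)!\big)+\ln\gamma.\qquad\square$$

### A.2 Proof of claim 3

Fix a ranking $\gg$ and a number $k\le n$. I construct a nonnegative vector $\boldsymbol\theta$ with the two properties in (21).

(21) a. If $S$ contains one of the top $k$ constraints, and $l\in S$ is not the top member of $S$, then $\langle\boldsymbol\theta,\mathbf v_{S,l}\rangle\ge1/(2n)$.

b. $\|\boldsymbol\theta\|\le8^{k/d^2}(7n)^{8d}/(2n)$.

These properties imply the claim. Suppose that $\gg$ witnesses that $\mathbf A$ has length at most $k$. Every row of (12) then meets the hypothesis of (21a), because $W\subseteq S$ contains one of the top $k$ constraints that outranks $l$. This gives (13).

For part (a), take $k=n$ and any ranking $\gg$ that is OT-compatible with $\mathbf A$. By (21a), every member of a set $S$ other than the top one has a score below the average over $S$. So the top member has the unique largest score, and $\gg_{\boldsymbol\theta}$ equals $\gg$. The other half of (a) is (6).

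The use of blocks and Chebyshev polynomials below follows Klivans and Servedio (2006). The additional requirement here is that the score of the top constraint must outweigh the negative scores of all its competitors together.

**An auxiliary polynomial.** The Chebyshev polynomials are given by $T_0=1$, $T_1(y)=y$ and $T_{q+1}(y)=2yT_q(y)-T_{q-1}(y)$. They satisfy $T_q(1)=1$, $T_q'(1)=q^2$, and $|T_q|\le1$ on $[-1,1]$. Put $b=d^2$ and

$$F(u)=\frac{1-T_{2d}(1-2u/b)}{8u}.$$

Then $F$ is a polynomial of degree $2d-1$. It satisfies $F(0)=1$, and $0\le F(u)\le1/(4u)$ for $0<u\le b$. Since $\sum_{u\ge1}u^{-2}<2$, we get (22).

$$\sum_{u=1}^{b}uF(u)^3\le\frac1{32},\qquad\sum_{u=0}^{b}F(u)^3\le\frac{33}{32}\tag{22}$$

**The scores.** Cut the top $k$ constraints into $r=\lceil k/b\rceil$ consecutive blocks $B_1\gg\dots\gg B_r$, each of size at most $b$. Let $x\in\{0,1\}^n$ be the indicator vector of $S$. For $j\in B_i$, put

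$$u_j=\sum_{h\in B_i,\ h\gg j}x_h,\qquad s_i=\sum_{h\in B_i}x_h,\qquad z_i=\sum_{i'<i}\big(1-F(s_{i'})\big).$$

The intended score of $j\in B_i$ is (23). For $j$ outside the top $k$, put $Q_j=0$.

$$Q_j(x)=8^{\,r-i}\,F(u_j)^3\,(1-u_j-2z_i)\tag{23}$$

Suppose the top member of $S$ lies in $B_{i_0}$. Then $z_{i_0}=0$, while $3/4\le z_{i_0+e}\le e$ for $e\ge1$. Any other member $j$ of $S$ that lies in a block $B_i$ has $u_j\ge1$ or $i>i_0$. Hence $Q_j\le0$ for every member of $S$ except the top one.

Within a block $B_i$, the members of $S$ have the distinct values $u_j=0,1,\dots,s_i-1$. This yields (24).

$$\begin{aligned}8^{\,i_0-r}\sum_{j\in S}Q_j\ &\overset{(a)}{\ge}\ 1-\frac1{32}-\sum_{e\ge1}8^{-e}\Big(\frac1{32}+2e\cdot\frac{33}{32}\Big)\\&\overset{(b)}{\ge}\ \frac{31}{32}-\frac52\cdot\frac8{49}\ >\ \frac12\end{aligned}\tag{24}$$

Step (a) applies (22) to each block, with $z_{i_0+e}\le e$. Step (b) bounds the bracket by $5e/2$ and uses $\sum_{e\ge1}e\,8^{-e}=8/49$. Consequently (25) holds for every $l\in S$ other than the top member.

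$$\sum_{j\in S}(Q_j-Q_l)\ \ge\ \sum_{j\in S}Q_j\ \ge\ \frac12\tag{25}$$

**The weights.** Write $|P|$ for the sum of the absolute values of the coefficients of a polynomial $P$. This quantity is subadditive and submultiplicative. It does not increase when $x_h^2$ is replaced by $x_h$.

The Chebyshev recurrence gives $|T_q(1-2y)|\le7^q$, by induction on $q$. Put $E=49^d$ and write $T_{2d}(1-2y)=1+\sum_{i\ge1}g_iy^i$. Then

$$F(u)=-\frac1{8b}\sum_{i\ge1}g_i\,(u/b)^{i-1},\qquad\sum_i|g_i|\le E.$$

Each $u_j$ and each $s_i$ is a sum of at most $b$ variables. So $|F(u_j)|\le E/8$ and $|F(s_i)|\le E/8$. It follows that

$$|1-u_j-2z_i|\le1+b+2(r-1)(1+E/8)\le2nE,$$

$$\sum_j|Q_j|\le n\cdot8^{r-1}\cdot(E/8)^3\cdot2nE=8^{r-1}\,7^{8d}\,n^2/256.$$

Make each $Q_j$ multilinear. Its degree is then at most $\min(n,8d-4)\le D$. Let $\theta_{j,X}$ be $n^{|X|}$ times the coefficient of $\prod_{h\in X}x_h$ in $Q_j$. Then $\sigma_{\boldsymbol\theta}(j,S)=Q_j(x)$, so (25) gives (21a). The sum of the absolute values of the weights is at most $8^{r-1}7^{8d}n^{8d-2}/256$.

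Finally, for each $X$, add $\max_j|\theta_{j,X}|$ to all $n$ weights $\theta_{j,X}$. This makes the weights nonnegative. It shifts all scores in a given context by the same amount, so (11) is unchanged. It multiplies the sum of absolute values by at most $n+1\le2n$. That sum bounds the Euclidean norm, and $r-1\le k/d^2$, so (21b) follows. □

### A.3 Proof of claims 4 and 5

Fix a translation and put $\gamma=\mu_k$. We may assume $\gamma>0$. Let $m=\lfloor(n-1)/4\rfloor$. I prove (26) for all integers $d,r\ge1$ with $8rd^2\le\min(k-1,\,m/2)$.

$$\gamma\ \le\ \max\Big\{2^{-r},\ 6\,(16d^2/m)^{d/2}\Big\}\tag{26}$$

The proof has three parts. The first is a convexity argument, similar in spirit to the passage from convex reductions to half-space representations in Chornomaz et al. (2024). The second adapts Sherstov's (2011) pattern matrix method so as to bound the degree within each block separately. The third is Beigel's (1994) doubling argument.

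**First part: from the translation to an embedding.** Name $4m+1$ of the constraints $C_0$ and $C_{i,s,c}$, where $i\in[m]$, $s\in\{0,1\}$ and $c\in\{\pm1\}$. For $x\in\{0,1\}^m$, let $\mathbf a^+(x)$ be the row whose winner-preferrers are $C_0$ and all $C_{i,x_i,+1}$, and whose loser-preferrers are all $C_{i,x_i,-1}$. Let $\mathbf a^-(x)$ be the row with these two sets exchanged.

A *decision list* $g$ is a sequence of distinct triples $(i,s,c)$. Its value $g(x)$ is the sign $c$ of the first triple with $x_i=s$, or $+1$ if there is none.

Suppose $g$ has at most $k-1$ triples. Rank the corresponding constraints at the top, in order, followed by $C_0$. This ranking shows that $\mathbf A_g=\{\mathbf a^{g(x)}(x):x\in\{0,1\}^m\}$ has length at most $k$. Choose $\boldsymbol\theta_g$ in the unit ball with scalar product at least $\gamma$ with every member of $V(\mathbf A_g)$.

Fix $x$. Both values of $g(x)$ occur among these lists, and no ranking is OT-compatible with both $\mathbf a^+(x)$ and $\mathbf a^-(x)$. By (6), each of the two rows is therefore failed by some $\gg_{\boldsymbol\theta_g}$. So the closed convex hulls $K^\pm$ of $V(\{\mathbf a^\pm(x)\})$ are nonempty and compact. Every $\mathbf p\in K^{g(x)}$ has $\langle\boldsymbol\theta_g,\mathbf p\rangle\ge\gamma$, so neither hull contains $\mathbf 0$.

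The convex hull of $K^+\cup K^-$ does contain $\mathbf 0$. Otherwise, its point of least norm would be HG-compatible with both sets, contradicting (6). Hence there are $\mathbf p^+\in K^+$ and $\mathbf p^-\in K^-$ that point in opposite directions. Put

$$\boldsymbol\varphi(x)=\mathbf p^+/\|\mathbf p^+\|=-\mathbf p^-/\|\mathbf p^-\|.$$

Since $\|\mathbf p^\pm\|\le1$, condition (14) holds for all lists with at most $k-1$ triples. The rest of the proof uses nothing else.

**Second part: averaging.** Put $b=8d^2$ and $h=rb$, and cut $[h]$ into blocks $B_1,\dots,B_r$ of size $b$. For $z\in\{0,1\}^h$, let $G(z)=(-1)^i$, where $B_i$ is the last block in which $z$ has a 1. Let $G(0)=1$.

For an injection $\iota:[h]\to[m]$, write $x_\iota=(x_{\iota(1)},\dots,x_{\iota(h)})$. For $y\in\{0,1\}^h$, the function $x\mapsto G(x_\iota\oplus y)$ is computed by a decision list with $h$ triples. Let $\boldsymbol\theta_{\iota,y}$ be its vector. With $\iota$ and $x$ independent and uniform, define

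$$f(z)=\mathbb E_{\iota,x}\,\big\langle\boldsymbol\theta_{\iota,\,x_\iota\oplus z},\ \boldsymbol\varphi(x)\big\rangle.$$

By (14), we have $\gamma\le G(z)f(z)\le1$ for all $z$.

Expand in the characters $\chi_U(y)=(-1)^{\sum_{t\in U}y_t}$, so that $\boldsymbol\theta_{\iota,y}=\sum_U\hat{\boldsymbol\theta}_\iota(U)\chi_U(y)$ and $\boldsymbol\varphi(x)=\sum_X\hat{\boldsymbol\varphi}(X)\chi_X(x)$. The Fourier coefficients of $f$ are then

$$\hat f(U)=\mathbb E_\iota\big\langle\hat{\boldsymbol\theta}_\iota(U),\ \hat{\boldsymbol\varphi}(\iota U)\big\rangle.$$

Parseval's identity gives $\sum_U\|\hat{\boldsymbol\theta}_\iota(U)\|^2\le1$ and $\sum_X\|\hat{\boldsymbol\varphi}(X)\|^2\le1$. For a block $B$, let $\mathcal U_B$ be the family of sets $U\subseteq[h]$ with $|U\cap B|\ge d$. With $\rho=h/m\le1/2$, we get (27).

$$\begin{aligned}\Big(\sum_{U\in\mathcal U_B}|\hat f(U)|\Big)^2&\overset{(a)}{\le}\sum_{U\in\mathcal U_B}\mathbb E_\iota\|\hat{\boldsymbol\varphi}(\iota U)\|^2\ \overset{(b)}{\le}\sum_{U\in\mathcal U_B}\binom m{|U|}^{-1}\\&\overset{(c)}{\le}\frac{\binom bd}{\binom hd}\sum_{j=d}^h\binom jd\frac{\binom hj}{\binom mj}\\&\overset{(d)}{\le}\Big(\frac bh\Big)^d\frac{\rho^d}{(1-\rho)^{d+1}}\ \le\ 2\Big(\frac{2b}m\Big)^d\end{aligned}\tag{27}$$

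Step (a) is the Cauchy–Schwarz inequality. Step (b) holds because $\iota U$ is uniform among the subsets of $[m]$ of size $|U|$. Step (c) bounds the number of members of $\mathcal U_B$ of size $j$ by $\binom bd\binom{h-d}{j-d}=\binom bd\binom hj\binom jd/\binom hd$. Step (d) uses $\binom bd/\binom hd\le(b/h)^d$ and $\binom hj/\binom mj\le\rho^j$, together with $\sum_{j\ge d}\binom jd\rho^j=\rho^d/(1-\rho)^{d+1}$.

Put $\eta=\sqrt2\,(16d^2/m)^{d/2}$. By (27), deleting the terms in $\mathcal U_B$ changes $f$ by at most $\eta$ at every point. What remains has degree less than $d$ in the variables of $B$.

**Third part: doubling.** If $\gamma\le4\eta$, then (26) holds. So assume $\gamma>4\eta$. I use two classical facts.

- *Symmetrization* (Minsky and Papert 1969). The average of a polynomial of degree less than $d$ over the points of $\{0,1\}^b$ with exactly $t$ ones is a polynomial in $t$ of degree less than $d$.
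- *Markov's inequality.* If a polynomial $P$ maps $[0,b]$ into an interval of length $R$, then $|P'|\le(\deg P)^2R/b$ on $[0,b]$.

For $i=0,\dots,r$, I construct a point $z^i$ supported on $B_1\cup\dots\cup B_i$, with $G(z^i)=(-1)^i$ and $|f(z^i)|\ge2^i\gamma$. Start from $z^0=0$.

Given $z^{i-1}$, put $H=|f(z^{i-1})|\ge\gamma$. Let $\psi(t)$ be the average of $(-1)^if(z^{i-1}+y)$ over the points $y$ that have $t$ ones, all in $B_i$. Then $\psi(0)=-H$, and $\psi(t)>0$ for $1\le t\le b$. By the second part and symmetrization, some polynomial $P$ of degree less than $d$ is within $H/4$ of $\psi$ at $t=0,\dots,b$.

Suppose that $\psi(t)\le2H$ for all $t$. The values of $P$ at these integers then lie in $[-5H/4,\,9H/4]$. Let $\Delta=\max_{[0,b]}|P'|$, so that $\Delta\ge P(1)-P(0)\ge H/2$. Every point of $[0,b]$ is within $1/2$ of an integer. So $P$ maps $[0,b]$ into an interval of length $7H/2+\Delta\le8\Delta$. Markov's inequality gives $\Delta<8d^2\Delta/b=\Delta$, a contradiction.

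Hence $\psi(t)>2H$ for some $t\ge1$, and one of the points in that average serves as $z^i$. At the end, $2^r\gamma\le|f(z^r)|\le1$. This proves (26).

**Choice of parameters.** Let $\Lambda=k^{1/3}\ln^{2/3}n$, which is at least $\ln n$. Take $d=\lceil(k/\ln n)^{1/3}\rceil\le2(k/\ln n)^{1/3}$, and take $r$ as large as (26) allows.

For large $n$, we have $\min(k-1,m/2)\ge k/9$, and hence $r\ge\Lambda/288-1\ge1$. We also have $16d^2/m\le n^{-1/4}$, so the second term of (26) is at most $6n^{-d/8}\le6e^{-\Lambda/8}$. This proves claim 4.

For the lower bound in claim 5, apply the second and third parts directly to (14), with $d=\lceil(m/\ln m)^{1/3}\rceil$ and $r=\lfloor m/(16d^2)\rfloor$. For the upper bound, apply the first part to the translation of claim 3(c), with $k=n=4m+1$. □

### A.4 Proof of claim 7(b)

By claim 4, there are a tableau $\mathbf A$ of length at most $k$ and a number $\varepsilon=\exp(-\Omega(\Lambda))$ with $\mu(V(\mathbf A))<\varepsilon<1$. For every vector $\mathbf s$, some $\mathbf v\in V(\mathbf A)$ therefore has $\langle\mathbf s,\mathbf v\rangle\le\varepsilon\|\mathbf s\|$.

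Let $M=\lfloor1/(8\varepsilon^2)\rfloor$ and $\mathbf s_0=\mathbf 0$. For $t<M$, choose such a row $\mathbf v_{t+1}$ for $\mathbf s_t$, and put $\mathbf s_{t+1}=\mathbf s_t+\mathbf v_{t+1}$. Then $\|\mathbf s_t\|^2\le2t$ by induction, since

$$\|\mathbf s_{t+1}\|^2\le2t+2\varepsilon\sqrt{2t}+1\le2t+2.$$

Write $\mathbf v_t=\mathbf v(\mathbf a_t,\boldsymbol\theta_t)$ with $\mathbf a_t\in\mathbf A$. Consider the following HG algorithm. As long as its errors have been exactly $\mathbf v_1,\dots,\mathbf v_t$, with $0\le t<M$, it holds $\boldsymbol\theta_{t+1}$. After the first error that departs from this script, or after $M$ errors, it restarts as the Perceptron. On the input $\mathbf a_1,\dots,\mathbf a_M$, the derived OT algorithm makes $M=\exp(\Omega(\Lambda))$ errors.

It remains to check that the algorithm is 4-efficient. Take any sequence of rows with margin $\mu\in(0,1]$, and suppose it causes $t$ scripted errors. Then $\mu t\le\|\mathbf s_t\|\le\sqrt{2t}$, so $t\le2/\mu^2$. The total number of errors is thus at most $2/\mu^2+1+1/\mu^2\le4/\mu^2$. □

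### A.5 Proof of claim 8

I use Hoeffding's (1963) inequality. For independent uniform signs $\epsilon_i$, reals $a_i$ not all zero, and $t>0$, it states that $\Pr[\sum_ia_i\epsilon_i>t]\le\exp(-t^2/(2\sum_ia_i^2))$. Put $p=\exp(-N/(128n^2))$, and note that there are fewer than $n^2$ statements.

**The margin.** Let $\boldsymbol\tau=\sum_f\boldsymbol\tau_f$. Let $\mathcal G$ be the event that $|\langle\boldsymbol\tau_f,\boldsymbol\tau\rangle-1|\le1/2$ for every $f$. Given $\boldsymbol\tau_f$, the quantity $\langle\boldsymbol\tau_f,\boldsymbol\tau\rangle-1$ is a sum of fewer than $Nn^2$ independent terms $\pm1/N$. So $\mathcal G$ fails with probability at most $2n^2\exp(-N/(8n^2))\le2n^2p$.

On $\mathcal G$, we have $\|\boldsymbol\tau\|^2\le3n^2/2$. The vector $\boldsymbol\theta^*=(2n,\boldsymbol\tau)$ thus has norm at most $5n/2$. Its scalar product with a row of the first kind in (17) is at least $\frac12(2n-\|\boldsymbol\tau\|)\ge\frac18$. Its scalar product with a row of the second kind is at least $\frac12(-\frac14+\frac12)=\frac18$. Hence, on $\mathcal G$, the set of all rows of these two kinds has margin at least $1/(20n)$.

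**An auxiliary run.** Call a statement *sent* once its tag has been used in a row passed to the HG algorithm. Consider an auxiliary run with the same tags, source and HG algorithm, and with the same coins if the last two are randomized. The only difference is that statements not yet sent are ignored when levels are computed.

In this run, every sent statement is true of every ranking that is OT-compatible with the rows received so far. The proof is the induction of Tesar and Smolensky (1998). Suppose an error occurs on $(W,L)$ with $\boldsymbol\theta$ regular, and let $l$ be as in (17). Then $\mathrm{lev}(j)\ge\mathrm{lev}(l)$ for all $j\in W$. In any OT-compatible ranking, some $j\in W$ outranks $l$. By the inductive hypothesis, that $j$ is itself outranked by at least $\mathrm{lev}(j)$ constraints. So at least $\mathrm{lev}(l)+1$ constraints outrank $l$.

An OT-compatible ranking exists because the source is consistent. Hence $\mathrm{lev}(l)+1\le n-1$, and the third case of (17) never arises. Each row passed is still an error of the HG algorithm, unless the current vector records a statement that has not been sent.

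**Comparison of the two runs.** The auxiliary run does not read a tag before sending it. Conditional on its history up to the choice of a new weight vector, the unsent tags are therefore still independent and uniform. If that vector records an unsent statement $f$, then $\boldsymbol\theta'\ne\mathbf 0$ and $\langle\boldsymbol\theta',\boldsymbol\tau_f\rangle>\|\boldsymbol\theta'\|/(8n)$. By Hoeffding's inequality, this has conditional probability at most $p$.

Let $\mathcal H$ be the event that none of the first $M+1$ weight vectors of the auxiliary run records a statement that is unsent when the vector is chosen. Then $\mathcal G\cap\mathcal H$ fails with probability at most $(M+3)n^2p\le\delta$.

On $\mathcal H$, the two runs coincide for as long as one of the first $M+1$ weight vectors is held. So the first $M+1$ errors of the actual run, if there are that many, pass only rows of the first two kinds. On $\mathcal G$, these rows have margin at least $1/(20n)$. The hypothesis on the HG algorithm then rules out an $(M+1)$-st error. □
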